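# Shared Backup Path Protection against Single Failures in Undirected Networks: An $O(\log^2 n)$ Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shared backup path protection, every demand receives a primary path and one disjoint backup path, both fixed in advance. Demands that no single failure disrupts together may share backup capacity. We give a deterministic polynomial-time $O(\log^2 n)$-approximation for choosing these paths so as to minimize the total cost of primary and backup capacity. The result is for undirected $n$-vertex networks with linear costs and no capacity limits. It allows arbitrary point-to-point demands and protects against one edge failure, or against one edge or vertex failure. To our knowledge, no polylogarithmic ratio was known. This answers, for single failures, the question of Chekuri, Gupta, Kumar, Naor and Raz on end-to-end restoration.

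The guarantee holds even against the cheapest network in which all traffic may be split and rerouted after each failure. Against that benchmark a loss of $\Omega(\log n)$ is unavoidable. If the primary paths are prescribed, we show that the backup cost cannot be approximated within $2^{\log^{1-\varepsilon} n}$ unless $\mathrm{NP}\subseteq \mathrm{DTIME}(n^{\mathrm{polylog}\, n})$. For symmetric hose demands and one edge failure we obtain a 6-approximation.

**Key Words.** Network design, Shared backup path protection, End-to-end restoration, Spare capacity, Approximation algorithm.

## 1. Introduction

A network that must survive a failure needs spare capacity, and how much it needs depends on how it is allowed to react. At one extreme is *global rerouting*: after a failure, all traffic may be split and moved at will. This needs the least capacity and can be optimized by linear programming, but it is hard to operate. At the other extreme is *dedicated protection*, in which each connection owns two disjoint paths. This is simple but wasteful. On an $n$-cycle with unit costs and a unit demand across each edge it costs $n^2$, although $2n$ suffices.

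*Shared backup path protection* (SBPP) keeps the simple reaction and shares the spare capacity. A connection whose primary path breaks moves to its single backup path, wherever the break occurred. No other connection moves. The scheme is standard in optical and MPLS networks, and its capacity planning has mostly been treated by integer programming and heuristics [17], [19], [25].

Chekuri, Gupta, Kumar, Naor and Raz [5] gave approximation algorithms for *local* restoration, in which a detour replaces the failed edge. For one edge failure they obtained a constant ratio when the primary network is given, and a ratio of $O(\log n)$ when it must be designed as well. They asked whether provable guarantees are possible for end-to-end restoration.

If the new route may depend on the failure, one can splice a local detour into each affected path. The difficulty is to use *one* backup path that avoids the *whole* primary path. Choosing the primary paths first does not work, since a shortest path may have no disjoint partner. Adding demands one at a time leads to disjoint-path problems with different primary and backup costs, which are NP-hard even for one demand [15], [25].

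We show that these obstacles cost only an $O(\log^2 n)$ factor when all paths are chosen together. The comparison is with global rerouting, so the theorem also bounds what an operator loses by adopting the simple scheme.

### 1.1. Models and Results

The base network is a simple undirected graph $G=(V,E)$ on $n$ vertices. Any amount of capacity can be bought on an edge $e$ at cost $c_e\ge0$ per unit. We write $c(u)=\sum_e c_eu_e$ for a vector $u$, and $c(F)=\sum_{e\in F}c_e$ for an edge set $F$. Logarithms are to base 2.

In the *edge model* a failure is one edge. In the *vertex model* it is one edge or one vertex. A failure *hits* a path if it is an edge or an inner vertex of that path. Two $s$–$t$ paths are *disjoint* if no failure hits both.

*Primary and backup allocation.* We are given $h$ demands. Demand $i$ has ends $s_i,t_i$ and value $d_i>0$. For a set $I$ of demands, $d(I)$ is their total value. A solution consists of disjoint $s_i$–$t_i$ paths $P_i$ (primary) and $Q_i$ (backup) for every $i$, and we assume that one exists. It needs the capacities

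$$u^p(e)=\sum_{i:\,e\in P_i}d_i,\qquad u^b(e)=\max_{f}\ \sum_{i:\ f\text{ hits }P_i,\ e\in Q_i}d_i ,$$

where $f$ ranges over the failures. The goal is to minimize $c(u^p+u^b)$. The problem is NP-hard: a zero-cost spanning tree with a unit demand across each of its edges encodes tree augmentation [12].

Call a capacity vector $u$ *resilient* if, for each failure $f$, the demands that do not end at $f$ can be routed in $G-f$ as a fractional multicommodity flow within $u$. Global rerouting is the polynomial-size linear program

$$\text{(LP)}\qquad \Lambda=\min\{c(u): u\text{ is resilient}\}.$$

The vector $u^p+u^b$ of any solution is resilient, so $\Lambda$ is a lower bound on the optimum.

Our main result, Theorem 3.9, is a deterministic polynomial-time algorithm that finds a solution of cost $O(\log^2 n)\Lambda$ in either failure model. The optimum can be $\Omega(\log n)\Lambda$ (Theorem 3.10).

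The proof rests on a structural fact. Fix a cost scale $R$ and cover the network by shortest-path trees of depth at most $R$. Most demands either have two disjoint paths of cost $O(R)$, or lie in a *corridor*. This is a piece of a tree whose removal leaves two sides, between which the LP solution has ample capacity. Such a demand has a cheap primary path inside the corridor, and its backup path needs only one expensive detour, from one side to the other. Corridors of similar load are disjoint, so their detours can share capacity. The remaining demands have so little total value that they can be passed to the next scale.

*Capacitated networks.* If given capacities $u$ are resilient, then $O(\log^2 n)\,u$ supports SBPP, provided each demand may be split among polynomially many path pairs (Corollary 3.11).

*The hose model.* For symmetric hose demands and one edge failure we give a 6-approximation, again relative to global rerouting (Theorem 4.1).

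*Backup allocation.* If the primary paths are prescribed, minimizing $c(u^b)$ in the edge model is as hard to approximate as Label Cover (Theorem 5.1). This contrasts with the constant ratio that [5] obtains for the same task under local restoration.

### 1.2. Related Work

The closest work is [5], which also treats a single end-to-end demand whose backup is a set of edges. Kodialam and Lakshman [17] study the routing of restorable connections as they arrive. Liu, Tipper and Siripongwutikorn [19] give a widely used heuristic for spare capacity allocation. Phillips and Westbrook [20] approximate a linear program for restoration capacity. For failure-independent protection, even the pricing problem of the fractional formulation is NP-hard [23]. Cohen and Nakibly [7] maximize restorable throughput under fixed capacities. Brightwell, Oriolo and Shepherd [4] reserve resilient capacity for one pair. Italiano, Rastogi and Yener [16] study the restoration of tree VPNs in the hose model.

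Polylogarithmic ratios are known for some versions of buy-at-bulk design with protection [1]; see [6] for a recent account. In that problem the cost of an edge depends only on the total traffic assigned to it. In SBPP it also depends on which primary paths fail together.

We use several known tools. Grouping demands by a common vertex is the junction idea used in [1]. The exchange inequality in Lemma 2.1 underlies the disjoint-paths algorithm of Suurballe and Tarjan [24], and we combine it with a standard moat argument. Lemma 3.2 is region growing [13] with the telescoping analysis of [3] and [9]. We also use heavy paths [22] and the element-connectivity algorithm of Fleischer, Jain and Williamson [11]. The example in Theorem 3.10 is from [5]. The passage from costs to capacities follows Räcke [21].

### 1.3. Paper Organization

Section 2 bounds the cost of disjoint paths from a common root. Section 3 proves the main theorem. Section 4 treats the hose model, and Section 5 treats prescribed primary paths. Appendix A contains the region-growing argument.

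## 2. Disjoint Paths from a Root

We first show that when all traffic starts at one root, dedicated protection can be charged to the capacity that global rerouting needs anyway.

Let $D$ be a directed multigraph with a spanning out-arborescence $T$ rooted at $r$. Arcs have lengths $\ell_a\ge0$, and the arcs of $T$ have length zero. Arcs outside $T$ have capacities $u_a\geq 0$. Vertices have weights $b(v)\ge0$. Let $\sigma(v)$ be the least total length of two arc-disjoint paths from $r$ to $v$, with $\sigma(r)=0$. We use the convention $0\cdot\infty=0$.

**LEMMA 2.1.** *Suppose that for every set $S\not\ni r$ that induces a connected subgraph of $T$, the arcs outside $T$ that enter $S$ have total capacity at least $b(S)$. Then*

$$\sum_v b(v)\sigma(v)\le\sum_{a\notin T}\ell_au_a .$$

**PROOF.** Let $a=(x,y)$ be an arc outside $T$, and let $z$ be a vertex on the undirected tree path between $x$ and $y$. We claim that

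$$\sigma(y)\le\sigma(z)+\ell_a. \tag{2.1}$$

We may assume that $\sigma(z)$ is finite. Let $F$ consist of the arcs of two optimal paths to $z$, with $F=\emptyset$ if $z=r$. By Menger's theorem it suffices to show that two arcs of $T\cup F\cup\{a\}$ enter every set $X$ with $y\in X$ and $r\notin X$.

If $z\in X$, then $F$ supplies them. If $T[X]$ is disconnected, then a tree arc enters each of its components. Otherwise $T[X]$ is connected and $z\notin X$, which forces $x\notin X$. In that case both $a$ and a tree arc enter $X$. This proves (2.1).

For $\tau\ge0$, let $\mathcal S_\tau$ be the family of components of $T[\{v:\sigma(v)>\tau\}]$. Suppose that $a$ enters a member of $\mathcal S_\tau$. Then $\sigma(y)>\tau$, and some $z$ on the tree path between $x$ and $y$ has $\sigma(z)\le\tau$. By (2.1), such values of $\tau$ lie in an interval of length at most $\ell_a$. For each $\tau$, the arc enters at most one member. Hence

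$$\sum_v b(v)\sigma(v)=\int_0^\infty\sum_{S\in\mathcal S_\tau}b(S)\,d\tau\le\sum_{a\notin T}\ell_au_a.\qquad\square$$

## 3. Simultaneous Primary and Backup Allocation

We treat the two failure models together. Merging demands with the same ends does not change $\Lambda$, so we assume $h\le n^2$. Fix an optimal solution $u$ of (LP). Let $\kappa_i$ be the least total cost of two disjoint $s_i$–$t_i$ paths. It can be computed by minimum-cost flow.

We use Menger's theorem in the following form.

**(M)** *Let $P$ be an $s$–$t$ path in a graph, and suppose that no failure hitting $P$ separates $s$ from $t$. Then there are two disjoint $s$–$t$ paths such that each vertex outside $P$ lies on at most one of them.*

To see this, give capacity one to every edge and to every vertex outside $P$. In the vertex model, do the same for the inner vertices of $P$. No single element of capacity one separates $s$ from $t$, so there is an integral flow of value two.

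**LEMMA 3.1.** *For every demand, $d_i\kappa_i\le2n\Lambda$.*

**PROOF.** After any failure other than $s_i$ or $t_i$, the capacities $u$ carry $d_i$ units from $s_i$ to $t_i$. Some surviving path therefore costs at most $\Lambda/d_i$. Take one such path $P$, together with one such path for each of the at most $2n-3$ failures that hit $P$. Apply (M) to their union. $\square$

If $\Lambda=0$, this lemma solves the problem. Assume from now on that $\Lambda>0$.

### 3.1. Regions

A *scale* is a power of two between $R_{\min}$ and $R_{\max}$. We choose these two powers of two so that $R_{\min}\le\Lambda/(hd_i)\le R_{\max}$ for all $i$ and $R_{\max}\ge c(E)$. The number of scales is polynomial in the input length.

At scale $R$ we partition $V$ into *regions*. Each region $A$ has a center from which all its vertices are within distance $R$ in $G[A]$, with distances measured by $c$. Define edge lengths

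$$\ell^R_e=\begin{cases}1&\text{if $e$ joins two different regions,}\\ 0&\text{if $e$ lies in a region and } c_e<R/n,\\ \min\{1,c_e/R\}&\text{otherwise.}\end{cases}$$

Put $\ell^R(u)=\sum_e\ell^R_eu_e$. Note that

$$\ell^R_e<1\quad\Longrightarrow\quad e\text{ lies in a region and }c_e\le R\,\ell^R_e+R/n. \tag{3.1}$$

**LEMMA 3.2.** *Regions for all scales can be found in polynomial time such that $\sum_R R\,\ell^R(u)=O(\log n)\Lambda$.*

The proof is in Appendix A.

### 3.2. Territories and Corridors

In this subsection and the next, fix a scale $R$ and a set of demands with $\kappa_i>38R$. We call these demands *hard*, and we write $\ell$ for $\ell^R$.

Consider a region $A$. Let $T$ be a shortest-path tree of $G[A]$, rooted at the center. A path in $T$ costs at most $2R$, and at most $R$ if one end is an ancestor of the other. At each non-leaf vertex, call a child with the most descendants *heavy* and the other children *light*. The edges to heavy children partition $A$ into *heavy paths*. An *interval* is a nonempty subpath of a heavy path.

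The *territory* $U(J)$ of an interval $J$ consists of $J$ and the subtrees rooted at the light children of its vertices. Thus $U(J)$ is the disjoint union of the sets $U(\{x\})$ for $x\in J$. The rest of $A$ consists of two sets, each connected in $T$ or empty:

- $A^+(J)$, the complement in $A$ of the subtree rooted at the top vertex of $J$;
- $A^-(J)$, the subtree rooted at the heavy child of the bottom vertex of $J$.

If $J$ is an entire heavy path, then $A^-(J)$ is empty.

Every heavy path is a *canonical* interval. In a canonical interval $J$, choose a *splitter* $x\in J$ such that each of the at most two intervals of $J-x$ has a territory of size at most $|U(J)|/2$. A weighted median has this property. These smaller intervals are canonical too, and we recurse on them.

**LEMMA 3.3.** *Each vertex lies in the territories of at most $2\log n+1$ canonical intervals.*

**PROOF.** The territories containing a vertex $v$ form a nested chain. Their intervals lie on the heavy paths met by the path from the root to $v$, and there are at most $\log n+1$ of those. Each step of the chain that stays on the same heavy path at least halves the territory. There are at most $\log n$ such steps. $\square$

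Let $i$ be a hard demand with both ends in $A$, and let $T_i$ be the tree path between its ends. Let $J_i$ be the intersection of $T_i$ with the heavy path through the top vertex of $T_i$. Put $U_i=U(J_i)$, so that $T_i$ lies in $U_i$. The *home* of $i$ is the smallest canonical interval containing $J_i$. The splitter of the home lies in $J_i$.

Contract $A\setminus U_i$ in $G[A]$ to a single vertex $\omega$. We call $i$ *open* if the resulting graph has two disjoint $s_i$–$t_i$ paths of total cost at most $34R$, one of which avoids $\omega$. This can be tested by a minimum-cost flow in which $\omega$ has capacity one. Since $i$ is hard, the other path must visit $\omega$.

For an interval $J$ and $x\in J$, let $I(J,x)$ be the set of hard demands $i$ such that $T_i$ lies in $U(J)$ and contains $x$. Each of them has $J_i\subseteq J$. We associate three numbers with $J$:

- the *load* $\lambda(J)=\max_{x\in J}d(I(J,x))$;
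- the *volume* $w(J)=\sum\ell_eu_e$, summed over the edges of $G$ with at least one end in $U(J)$;
- the minimum $u$-capacity $\mu(J)$ of a cut between $A^+(J)$ and $A^-(J)$ in $G-U(J)$, with $\mu(J)=0$ if either set is empty.

The next lemma is the heart of the analysis.

**LEMMA 3.4.** *Let $J$ be an interval and $x\in J$.*

(a) $d(I(J,x))\le3\,(w(J)+\mu(J))$.

(b) *The demands of $I(J,x)$ that are not open have total value at most $3w(J)$.*

**PROOF.** We drop the argument $J$ and write $I=I(J,x)$. Set $\theta=1$ for part (a) and $\theta=0$ for part (b).

*Step 1: contracting the outside.* If $A^+$ and $A^-$ are both nonempty, partition $V\setminus U$ into $V^+\supseteq A^+$ and $V^-\supseteq A^-$ by a cut of capacity $\mu$. Otherwise put all of $V\setminus U$ on one side, choosing the side of the nonempty set if there is one.

Contract each nonempty $V^\pm$ to a vertex $v^\pm$, keep parallel edges, and call the result $H$. Edges with an end in $U$ keep their length $\ell_e$. Edges between $v^+$ and $v^-$ get length $\theta$. The sum of length times capacity over $H$ is then $w+\theta\mu$.

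The edges of $T$ with an end in $U$ form a spanning tree of $H$, except when $U=A\ne V$. In that case we attach the single contracted vertex to $x$ by a dummy tree edge of length one and capacity zero. All edges at that vertex then have length one.

Form a digraph $D$ by replacing each edge of $H$ with two opposite arcs of the same length and capacity. In the vertex model, also split each $z\in U-x$ into an arc $(z_{\rm in},z_{\rm out})$, where $z_{\rm in}$ receives the incoming arcs and $z_{\rm out}$ the outgoing ones. As an end of a demand, $z$ is represented by $z_{\rm in}$.

The tree arcs pointing away from $x$, together with the splitting arcs, form a spanning out-arborescence rooted at $x$. Call its arcs *free* and set their lengths to zero. Let $b(v)$ be the total value of the demands of $I$ that end at $v$.

*Step 2: applying Lemma 2.1.* Let $S\not\ni x$ be connected in the arborescence, with $b(S)>0$. Exactly one free arc enters $S$. It is not the dummy arc, so it represents a failure $f$: either a tree edge or a vertex of $U-x$.

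Consider a demand of $I$ with an end in $S$. Its tree path contains $x$, so its other end is $x$ or lies in a different branch at $x$. That end is therefore outside $S$ and different from $f$. The end in $S$ also differs from $f$, because $f=z$ implies $z_{\rm in}\notin S$.

By resilience, all these demands can be routed simultaneously in $G-f$. Direct their flows towards their ends in $S$ and map them to $D$. They enter $S$ only on arcs that are not free. So the hypothesis of Lemma 2.1 holds, and

$$\sum_{i\in I}d_i\,(\sigma(s_i)+\sigma(t_i))\le2(w+\theta\mu).$$

In the vertex model, if $x\notin\{s_i,t_i\}$, let $\eta_i$ be the length of a shortest $s_i$–$t_i$ path in $H-x$. In all other cases put $\eta_i=0$. The flow that survives the failure of $x$ shows that $\sum_{i\in I}d_i\eta_i\le w+\theta\mu$. With $\rho_i=\sigma(s_i)+\sigma(t_i)+\eta_i$, we obtain

$$d(\{i\in I:\rho_i\ge1\})\le3(w+\theta\mu). \tag{3.2}$$

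*Step 3: the actual cost when $\rho_i<1$.* Take the at most four simple paths that attain $\sigma(s_i)$ and $\sigma(t_i)$, and the path that attains $\eta_i$ if there is one. None of them uses the dummy edge, since every way of leaving its contracted end has length one. Let $K$ be the subgraph of $H$ formed by these paths and $T_i$.

No failure $f$ that hits $T_i$ separates $s_i$ from $t_i$ in $K$. If $f=x$, the last path avoids it. Otherwise the arc-disjoint paths show that $f$ separates neither $s_i$ nor $t_i$ from $x$.

Let $Z$ be the set of edges of $K$ with an end in $U$. We claim that $Z$ lies in $G[A]$ and that

$$c(Z)\le34R. \tag{3.3}$$

We divide the steps that the paths take along $Z$ into three kinds.

- *Steps that are not free.* These include all steps of the last path along $Z$. Their total length is less than one, and each of the at most five paths has fewer than $n$ edges. By (3.1) they lie in $G[A]$ and cost at most $6R$ in total.
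- *Free steps towards the center of $A$.* These lie on the tree path from $x$ to the center. They cost at most $R$ per path, and at most $4R$ in total.
- *Free steps away from the center.* Cut one of the four paths at $v^+$ and $v^-$, and discard any edge between these two vertices. At most three walks in $G[A]$ remain. The distance from the center in $G[A]$ lies in $[0,R]$. It rises by exactly $c_e$ on a step of this third kind, and it falls by at most $c_e$ on any other step. On each walk, steps of the third kind therefore cost at most $R$ more than the other steps. In total they cost at most $12R+6R+4R=22R$.

Adding $c(T_i)\le2R$ gives (3.3).

*Step 4: conclusion.* Let $\theta=1$, and suppose that $\rho_i<1$. Then $K$ has no edge between $v^+$ and $v^-$. By (M), it contains two disjoint $s_i$–$t_i$ paths that together visit each of $v^+$ and $v^-$ at most once. The edges of $Z$ at $v^\pm$ have their actual ends in $A^\pm$. Replace each visit by a tree path inside $A^\pm$. This gives two disjoint paths in $G$ of total cost at most $34R+4R$, contradicting $\kappa_i>38R$. Hence $\rho_i\ge1$ for all $i\in I$, and (3.2) gives (a).

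Let $\theta=0$, and suppose that $\rho_i<1$. Contract $A\setminus U_i$ to $\omega$. This identifies $v^+$ with $v^-$, so $Z$ alone keeps $s_i$ and $t_i$ connected after any failure that hits $T_i$. The path $T_i$ avoids $\omega$. By (M) and (3.3), demand $i$ is open. Now (3.2) gives (b). $\square$

A canonical interval $J$ is a *corridor* if $\lambda(J)>6w(J)$. A corridor is *maximal* if no larger corridor on the same heavy path contains it. Its *class* is the integer $j$ with $2^{j-1}<\lambda(J)\le2^j$.

**LEMMA 3.5.** *A corridor $J$ of class $j$ has $\mu(J)>2^j/12$. Distinct maximal corridors of the same class have disjoint territories.*

**PROOF.** By Lemma 3.4(a), $\mu(J)\ge\lambda(J)/3-w(J)>\lambda(J)/6>2^j/12$.

Suppose that the territories of distinct maximal corridors $J$ and $J'$ meet. Maximal corridors on one heavy path are disjoint intervals, so $J$ and $J'$ lie on different heavy paths. One of these paths, say the heavy path $\pi\supseteq J'$, lies in the subtree of a light child of a vertex of the other corridor. Thus $U(\pi)\subseteq U(J)$. Since $\mu(\pi)=0$, Lemma 3.4(a) gives

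$$\lambda(J')\le\lambda(\pi)\le3w(\pi)\le3w(J)<\lambda(J)/2 .$$

The two classes therefore differ. $\square$

### 3.3. Bypassing the Corridors

A *bypass* of a corridor $J$ is a path from $A^+(J)$ to $A^-(J)$ in $G-U(J)$. It may leave the region and may be very expensive. We buy the bypasses of one class together, over all regions of the current scale.

For an integer $j$, define

$$\bar z^j_e=\begin{cases}\min\{1,\,24u_e/2^j\}&\text{if }u_e\ge2^j/(12n^2),\\0&\text{otherwise.}\end{cases}$$

For a fixed edge, the terms $2^j\bar z^j_e$ with $2^j\le24u_e$ sum to at most $48u_e$. At most $2\log n$ further terms are nonzero, and each equals $24u_e$. Hence

$$\sum_j2^jc(\bar z^j)=O(\log n)\Lambda. \tag{3.4}$$

We use the following theorem of Fleischer, Jain and Williamson [11]. A graph has nonnegative edge costs, a set of *nonterminal* vertices, and integer requirements between pairs of the other vertices. Suppose that edge capacities $\bar y\in[0,1]^E$, together with capacity one at each nonterminal, support for each pair a flow equal to its requirement. Then one can find in polynomial time a subgraph of cost at most $2c(\bar y)$ in which each pair is joined by the required number of paths that share no edge and no nonterminal.

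**LEMMA 3.6.** *Suppose that there are $q$ maximal corridors of class $j$ at scale $R$. In polynomial time one can find an edge set $B^{R,j}$ that contains a bypass of each of them and satisfies $c(B^{R,j})\le2c(\bar z^j)+25qR$.*

**PROOF.** Number the corridors $1,\dots,q$, and let $W_1,\dots,W_q$ be their territories. These are disjoint by Lemma 3.5. Both sides of corridor $k$ are nonempty, since its $\mu$ is positive. Let $a_k^+$ and $a_k^-$ be the tree neighbors of $W_k$ on these two sides.

The edges with $u_e<2^j/(12n^2)$ have total capacity at most $2^j/24$. By Lemma 3.5, $\bar z^j$ therefore supports a unit flow between the two sides in $G-W_k$. Extend its flow paths along the tree to $a_k^+$ and $a_k^-$. The extension costs at most $4R$. So there is a vector $\bar y\in[0,1]^E$ with $c(\bar y)\le c(\bar z^j)+4qR$ that supports, for each $k$, a unit $a_k^+$–$a_k^-$ flow in $G-W_k$.

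*Rounding.* For each $k$, add a zero-cost copy of each of the two tree edges joining $W_k$ to $a_k^\pm$. Subdivide these copies by new vertices $\hat a_k^\pm$. Contract each $W_k$ to a nonterminal $v_k$, and require two paths between $\hat a_k^+$ and $\hat a_k^-$.

Extend $\bar y$ by the value one on the new edges. The result is feasible. One unit travels along $\hat a_k^+,v_k,\hat a_k^-$. The other travels along simple paths that avoid $v_k$, so it loads every other nonterminal by at most one.

By [11] we obtain a subgraph $F$ of cost at most $2c(\bar z^j)+8qR$ in which $\hat a_k^+$ and $\hat a_k^-$ are connected in $F-v_k$, for every $k$. We may assume that $F$ contains all the new edges.

*Reducing degrees.* Before undoing the contractions, we pass to a subgraph $F'$ with the same property and with $\sum_k\deg_{F'}(v_k)\le15q$.

Call the $3q$ vertices $v_k,\hat a_k^\pm$ *special*. Start with a minimal forest $F'\subseteq F$ that connects the same pairs of special vertices as $F$ does. Its leaves are special, so $\sum_k\deg_{F'}(v_k)\le2q+3q=5q$. Let $\nu_k$ be the number of pieces into which the deletion of $v_k$ breaks its component of $F'$. Initially $\sum_k\nu_k\le5q$.

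Suppose that $\hat a_k^+$ and $\hat a_k^-$ lie in different pieces. Each component of $F$ contains at most one component of $F'$. So a path joining these two vertices in $F-v_k$ has a subpath whose ends lie in different pieces and whose inner vertices lie outside $F'$. Add this subpath to $F'$. This decreases $\nu_k$ and increases no other $\nu_l$. It raises the degree sum by at most two. After at most $5q$ such steps we are done.

*Undoing the contractions.* Let $B^{R,j}$ consist of the following edges:

- the original edges of $F'$;
- the $2q$ tree edges that were copied;
- for each end of an edge of $F'$ at some $v_l$, the tree path from its actual end in $W_l$ to the top vertex of corridor $l$.

Each copied edge and each of these tree paths costs at most $R$. The total cost is at most $2c(\bar z^j)+8qR+2qR+15qR$. A path from $\hat a_k^+$ to $\hat a_k^-$ in $F'-v_k$ lifts to a walk from $a_k^+$ to $a_k^-$ in $B^{R,j}$ that avoids $W_k$. $\square$

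### 3.4. The $O(\log^2 n)$ Approximation Algorithm

Solve (LP) and compute the regions. Then process the scales in increasing order, doing the following at scale $R$.

- Activate each demand $i$ for which $R$ is the first scale with $d_iR\ge\Lambda/h$. A demand stays active until it is served.
- Serve every active demand with $\kappa_i\le38R$ by a cheapest pair of disjoint paths, and reserve $d_i$ on both paths. Declare the remaining active demands hard.
- Find the maximal corridors. For each class $j$ that occurs, reserve $2^j$ units of backup capacity on every edge of $B^{R,j}$.
- Serve each open demand whose home is a corridor, as described next. *Postpone* all other hard demands to the next scale.

Let $i$ be open, and let its home be a corridor. Assign $i$ to the maximal corridor $J$ that contains its home. Let $j$ be the class of $J$, and let $B_J\subseteq B^{R,j}$ be a bypass of $J$.

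Of the two paths that show $i$ to be open, take the one that avoids $\omega$ as $P_i$. The other path leaves $U_i$ to a vertex $y$ and returns from a vertex $y'$, where $y,y'\in A^+(J_i)\cup A^-(J_i)$.

If $y$ and $y'$ are on the same side, join them by a tree path. Otherwise join them using $B_J$ and one tree path on each side. This is possible because $A^\pm(J)\subseteq A^\pm(J_i)$. In both cases we get a $y$–$y'$ path that avoids $U_i$ and whose edges outside $B_J$ cost at most $4R$. Substituting it for $\omega$ gives $Q_i$.

The path $P_i$ lies in $U_i$, so $P_i$ and $Q_i$ are disjoint. Reserve $d_i$ on $P_i$ and on the edges of $Q_i$ outside $B_J$. This costs at most $38R\,d_i$.

Since $\kappa_i\le c(E)\le R_{\max}$, every demand is eventually served.

**LEMMA 3.7.** *The capacity reserved on each edge $e$ is at least $u^p(e)+u^b(e)$.*

**PROOF.** Every use of an edge has its own reservation, except for the use of bypasses. Fix a scale $R$, a class $j$ and a failure $f$. It suffices to show that the demands assigned to class $j$ at scale $R$ whose primary paths are hit by $f$ have total value at most $2^j$.

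Let $v$ be $f$ itself if $f$ is a vertex, and an end of $f$ otherwise. Each of these demands has $v\in U_i$. By Lemma 3.5, $v$ lies in the territory of at most one maximal corridor $J$ of class $j$, so all of them are assigned to $J$.

Let $x$ be the vertex of $J$ with $v\in U(\{x\})$. Then $v\in U(J_i)$ implies $x\in J_i$, and so $i\in I(J,x)$. The total value is at most $\lambda(J)\le2^j$. $\square$

**LEMMA 3.8.** *The demands postponed at scale $R$ have total value $O(\log n)\,\ell^R(u)$.*

**PROOF.** The capacities $u$ can route all demands at once, and edges between regions have length one. Demands with ends in different regions therefore have total value at most $\ell^R(u)$.

Every other hard demand has a home $J$ and belongs to $I(J,x)$, where $x$ is the splitter of $J$. If $J$ is not a corridor, the demands with home $J$ have total value at most $\lambda(J)\le6w(J)$. If $J$ is a corridor, only the demands that are not open are postponed. These have total value at most $3w(J)$ by Lemma 3.4(b).

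Finally, Lemma 3.3 shows that the sum of $w(J)$ over all canonical intervals of all regions is at most $2(2\log n+1)\,\ell^R(u)$. $\square$

**THEOREM 3.9.** *Consider SBPP in an undirected uncapacitated network with linear costs and point-to-point demands. In both the edge model and the vertex model, a solution of cost $O(\log^2n)\Lambda$ can be found in deterministic polynomial time. In particular, the problem has an $O(\log^2n)$-approximation.*

**PROOF.** Each step of the algorithm takes polynomial time. By Lemma 3.7 it remains to bound the cost of the reservations.

Let $N_R$ be the total value of the active demands at scale $R$, just after activation. A demand has $d_iR<2\Lambda/h$ at the scale where it is activated. Every other active demand was postponed at the preceding scale. Lemmas 3.8 and 3.2 give

$$\sum_RR\,N_R\le2\Lambda+\sum_R2R\cdot O(\log n)\,\ell^R(u)=O(\log^2n)\Lambda. \tag{3.5}$$

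The individual reservations at scale $R$ cost at most $38R\,N_R$.

For the shared reservations, let $q_{R,j}$ be the number of maximal corridors of class $j$ at scale $R$. A demand $i$ can contribute to $\lambda(J)$ only if $J_i\subseteq J$, and this holds for at most one maximal corridor. Hence $\sum_j2^jq_{R,j}\le2N_R$. By Lemma 3.6, the total cost is at most

$$88\sum_RR\,N_R\ +\ 2\sum_j\big|\{R:q_{R,j}>0\}\big|\cdot2^jc(\bar z^j). \tag{3.6}$$

A hard demand at scale $R$ is active, so $d_iR\ge\Lambda/h$. It also has $38R<\kappa_i$, so $d_iR<n\Lambda$ by Lemma 3.1. The load of a corridor is a sum of between one and $h$ such values $d_i$. Therefore $q_{R,j}>0$ implies

$$\Lambda/h\le2^jR<2hn\Lambda .$$

For fixed $j$, only $O(\log n)$ scales satisfy this. Substituting (3.4) and (3.5) into (3.6) completes the proof. $\square$

### 3.5. Integrality Gap of the LP Relaxation

The example that [5] uses for local restoration also limits every SBPP algorithm that is analyzed against (LP).

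**THEOREM 3.10.** *In both failure models there are instances whose optimum is $\Omega(\log n)\Lambda$.*

**PROOF.** Take a complete binary tree of depth $L\ge2$ with edges of cost one. Join each leaf to the root by an additional edge of cost $L$. Across each tree edge that has $2^k$ leaves below it, place a demand of value $2^k$.

Give each tree edge a capacity of twice its demand, and give each additional edge capacity one. If a tree edge fails, its demand can travel down to the leaves, over the additional edges to the root, and down again. Under any other failure, the remaining demands use their own edges. Thus $\Lambda\le3L2^L$.

In an SBPP solution, one of the two paths of a demand of value $2^k$ uses an additional edge at one of the $2^k$ leaves below it. That edge has capacity at least $2^k$. So for $0\le k<L$, at least $2^{L-k}$ additional edges have capacity at least $2^k$. The additional edges then have total capacity at least $\sum_{k<L}2^{k-1}2^{L-k}=L2^{L-1}$. The ratio to $\Lambda$ is at least $L/6$. $\square$

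### 3.6. Capacitated Networks

Theorem 3.9 holds for every cost vector, so it can be turned into a bound on each edge.

**COROLLARY 3.11.** *Let $u$ be a resilient capacity vector, in either failure model. In polynomial time one can split each demand into polynomially many equal parts, and give each part a primary path and a disjoint backup path, so that $u^p(e)+u^b(e)\le O(\log^2n)\,u_e$ for every edge $e$.*

**PROOF.** Delete the edges of capacity zero, and let $m$ edges remain. Let $\alpha=O(\log^2n)$ be an integer bound on the ratio in Theorem 3.9. Give each edge weight one, and perform $M=m\lceil\log m\rceil$ rounds.

In each round, let $p$ be the weight vector normalized to sum to one, and set $c_e=(p_e+1/m)/u_e$. Then $c(u)=2$, so Theorem 3.9 gives a solution whose capacity vector $y$ satisfies $c(y)\le2\alpha$. The numbers $g_e=y_e/(2\alpha mu_e)$ satisfy $g_e\le1$ and $\sum_ep_eg_e\le1/m$. Multiply the weight of each edge $e$ by $1+g_e\ge2^{g_e}$.

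The total weight grows by a factor of at most $1+1/m$ per round. So for each edge, the sum of $g_e$ over all rounds is at most $\log m+1.5M/m\le2.5M/m$. The average of $y_e$ is therefore at most $5\alpha u_e$. Route a $1/M$ fraction of every demand according to each round's solution. This needs no more than the average capacity. $\square$

## 4. The Hose Model

In the symmetric hose model [8], [10], each vertex has a threshold $b(v)\geq 0$. A symmetric demand matrix is *valid* if $\sum_{v'}d_{vv'}\le b(v)$ for every $v$.

We work in the edge model. A solution specifies two disjoint paths for each pair of vertices with positive thresholds, and one capacity vector. The capacities must carry every valid matrix under every failure, when each demand uses its primary path if it is intact and its backup path otherwise.

Let $\Lambda_b$ be the least cost of a vector that is resilient for every valid matrix. Here the rerouting may depend on both the matrix and the failure. Routing through a hub is the classical approach when there are no failures [10], [14]. Lemma 2.1 shows that it also works here.

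**THEOREM 4.1.** *For symmetric hose demands and a single edge failure, a solution of cost at most $6\Lambda_b$ can be found in polynomial time.*

**PROOF.** Assume that $G$ is connected. For vertices $r$ and $v$, let $Z_{rv}$ be the edge set of a cheapest pair of edge-disjoint $r$–$v$ paths, with $Z_{rr}=\emptyset$. Choose $r$ to minimize $C(r)=\sum_vb(v)\,c(Z_{rv})$, and reserve $b(v)$ on $Z_{rv}$ for every $v$.

For each pair $v,v'$, choose two edge-disjoint $v$–$v'$ paths in $Z_{rv}\cup Z_{rv'}$. They exist because no edge separates $v$ or $v'$ from $r$ in this union. A demand can use an edge $e$ only if one of its ends $v$ has $e\in Z_{rv}$. So the reservation suffices for every valid matrix.

Let $u$ attain $\Lambda_b$. We show that $C(r)\le6c(u)$ for some $r$. With $u$ fixed, both sides are continuous in $c$, so we may assume that all costs are positive.

Let $r$ minimize $\sum_vb(v)\operatorname{dist}(r,v)$, and put $\phi(v)=\operatorname{dist}(r,v)$. The matrix $d_{vv'}=b(v)b(v')/b(V)$ is valid, and routing it costs at least $\frac12\sum_vb(v)\phi(v)$. Hence $\sum_vb(v)\phi(v)\le2c(u)$.

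Let $T$ be a shortest-path tree rooted at $r$. Each branch at $r$ has weight at most $b(V)/2$, since otherwise moving $r$ into that branch would decrease the sum. So a set $S\not\ni r$ that is connected in $T$ has $b(S)\le b(V\setminus S)$. Some valid matrix therefore sends $b(S)$ units out of $S$. By resilience, the edges leaving $S$, other than the tree edge towards $r$, have capacity at least $b(S)$.

Replace each edge $xy$ by two opposite arcs, and give the arc $(x,y)$ the length $c_{xy}+\phi(x)-\phi(y)\ge0$. These lengths vanish on the tree arcs that point away from $r$. The two lengths of an edge $e$ sum to $2c_e$. Lemma 2.1 gives $\sum_vb(v)\sigma(v)\le2c(u)$.

Two arc-disjoint paths from $r$ to $v$ of total length $\sigma(v)$ have total cost $\sigma(v)+2\phi(v)$, and their edges contain two edge-disjoint $r$–$v$ paths. Thus $C(r)\le2c(u)+4c(u)$. $\square$

## 5. Backup Allocation for Given Primary Paths

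We now suppose that the paths $P_i$ are part of the input, and that the objective is $c(u^b)$.

We reduce from the minimization version of Label Cover. An instance is a bipartite graph with a set of labels at each vertex and a map $\psi_i$ for each edge $i=xy$. The map takes labels of $x$ to labels of $y$, where $x$ is the left end. One must select as few vertex–label pairs as possible so that every edge $i=xy$ has a label $a$ for which both $(x,a)$ and $(y,\psi_i(a))$ are selected. For every fixed $\varepsilon>0$, instances of size $N$ cannot be approximated within $2^{\log^{1-\varepsilon}N}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$ [2], [18].

**THEOREM 5.1.** *In the edge model with prescribed primary paths, for every fixed $\varepsilon>0$, the backup cost cannot be approximated in polynomial time within $2^{\log^{1-\varepsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. This holds even for unit demands with pairwise edge-disjoint primary paths.*

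**PROOF.** Number the edges of the Label Cover instance $1,\dots,h$. For each of its vertices $v$ and each label $a$ of $v$, create an edge of cost one between $v$ and a new vertex $(v,a)$.

For each edge $i=xy$ and each label $a$ of $x$, create a *wire* of $i$. This is a zero-cost path of $h+2$ edges from $(x,a)$ to $(y,\psi_i(a))$, with new inner vertices. Number its $h$ middle edges $1,\dots,h$.

For $i=xy$, create a unit demand between $x$ and $y$. Its primary path starts at $x$, traverses middle edge $i$ of every wire that does not belong to $i$, and ends at $y$. Consecutive parts of this path are joined by new *connectors*. Each connector is a path of two edges, and each of these edges costs more than the total number of vertex–label pairs.

The primary paths are pairwise edge-disjoint. The backup cost is therefore the cost of the union of the backup paths.

A solution that uses a connector is worse than selecting every pair, so we may disregard connectors. The path $Q_i$ can then cross only wires of $i$, because $P_i$ blocks all the others. Each vertex $(x,a)$ is the end of exactly one wire of $i$. Since $Q_i$ is simple, it goes from $x$ to some $(x,a)$, along the wire to $(y,\psi_i(a))$, and then to $y$. Conversely, each such path is disjoint from $P_i$.

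Backup solutions thus correspond to Label Cover solutions of the same cost, and the network has polynomial size. $\square$

## 6. Conclusions

In undirected networks with linear costs and single failures, one fixed backup path per demand comes within $O(\log^2n)$ of the cost of unrestricted rerouting, and such paths can be found efficiently. The worst-case ratio lies between $\Omega(\log n)$ and $O(\log^2n)$, and we have not closed this gap. Nor do our results exclude a constant-factor approximation based on a stronger lower bound.

Our proof uses the single-failure assumption both in Lemma 2.1 and in buying only one bypass for each corridor. Whether a similar theorem holds for several simultaneous failures remains open.

## Appendix A. Proof of Lemma 3.2

An edge that lies inside a region contributes only at scales $R\le nc_e$. Its contributions to $\sum_RR\,\ell^R(u)$ at such scales total at most

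$$u_e\sum_{R\le nc_e}\min\{R,c_e\}\le(\log n+3)\,c_eu_e .$$

It remains to bound the contribution of the edges between regions.

For $X\subseteq V$ and $v\in V$, define

$$\operatorname{vol}(X)=|X|\Lambda/n+\sum_{e\subseteq X}c_eu_e,\qquad \operatorname{mass}(v)=\Lambda/n+\sum_{e\ni v}c_eu_e .$$

Nonempty sets have volume between $\Lambda/n$ and $2\Lambda$, and the total mass is $3\Lambda$.

Start with the partition $\{V\}$ at $2R_{\max}$, and refine it for $R=R_{\max},R_{\max}/2,\dots,R_{\min}/2$. Write $X_R(v)$ for the part containing $v$ at scale $R$.

To refine a part $X$ of scale $2R$, let $Y\subseteq X$ be the set of vertices not yet assigned. Let $B(v,\rho)$ be the ball of radius $\rho$ around $v$ in $G[Y]$. Define

$$\Phi(v,\rho)=\operatorname{vol}(B(v,\rho))+\sum_{\substack{yy'\in E\\ y\in B(v,\rho),\ y'\in Y\setminus B(v,\rho)}}\big(\rho-\operatorname{dist}_{G[Y]}(v,y)\big)\,u_{yy'} .$$

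The function $\Phi(v,\cdot)$ is nondecreasing. It is bounded by $\operatorname{vol}(X)$, and also by the mass of the ball. Except at finitely many points, its derivative is the capacity between the ball and the rest of $Y$.

Choose $o\in Y$ to maximize $\Phi(o,R/2)$. Integrating the derivative of $\ln\Phi(o,\cdot)$ over $[R/2,R]$ shows that some ball $B=B(o,\rho)$ with $\rho$ in this range satisfies

$$u(B,Y\setminus B)\le\frac2R\,\operatorname{mass}(B)\,\ln\frac{\operatorname{vol}(X)}{\Phi(o,R/2)} .$$

To find one, minimize $u(B,Y\setminus B)/\operatorname{mass}(B)$ over the at most $n$ distinct balls in this range. Make $B$ a region with center $o$, remove it from $Y$, and repeat.

Suppose that $R\ge R_{\min}$ and $v\in B$. The region $X_{R/2}(v)$ lies in $Y$ and has radius at most $R/2$ around its center $o'$. Hence

$$\operatorname{vol}(X_{R/2}(v))\le\Phi(o',R/2)\le\Phi(o,R/2).$$

The capacity $\gamma_R$ of the edges first cut at scale $R$ therefore satisfies

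$$R\,\gamma_R\le2\sum_v\operatorname{mass}(v)\ln\frac{\operatorname{vol}(X_{2R}(v))}{\operatorname{vol}(X_{R/2}(v))} .$$

For each $v$, the logarithms telescope over the scales to at most $2\ln(2n)$. Thus $\sum_RR\gamma_R\le12\Lambda\ln(2n)$.

The edges between regions at scale $R$ have capacity $\sum_{R'\ge R}\gamma_{R'}$. Their total contribution is at most $2\sum_RR\gamma_R\le24\Lambda\ln(2n)$. $\square$

## References

[1] S. Antonakopoulos, C. Chekuri, F. B. Shepherd, and L. Zhang. Buy-at-bulk network design with protection. *Mathematics of Operations Research*, 36(1), 2011.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2), 1997.

[3] Y. Bartal. Graph decomposition lemmas and their role in metric embedding methods. In *Proceedings of ESA*, 2004.

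[4] G. Brightwell, G. Oriolo, and F. B. Shepherd. Reserving resilient capacity in a network. *SIAM Journal on Discrete Mathematics*, 14(4):524–539, 2001.

[5] C. Chekuri, A. Gupta, A. Kumar, J. Naor, and D. Raz. Building edge-failure resilient networks. *Algorithmica*, 43:17–41, 2005.

[6] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725, 2024.

[7] R. Cohen and G. Nakibly. Maximizing restorable throughput in MPLS networks. *IEEE/ACM Transactions on Networking*, 18(2), 2010.

[8] N. Duffield, P. Goyal, A. Greenberg, P. Mishra, K. Ramakrishnan, and J. van der Merwe. A flexible model for resource management in virtual private networks. In *Proceedings of ACM SIGCOMM*, pages 95–108, 1999.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

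[10] J. A. Fingerhut, S. Suri, and J. S. Turner. Designing least-cost nonblocking broadband networks. *Journal of Algorithms*, 24:287–309, 1997.

[11] L. Fleischer, K. Jain, and D. P. Williamson. Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems. *Journal of Computer and System Sciences*, 72(5), 2006.

[12] G. N. Frederickson and J. JáJá. Approximation algorithms for several graph augmentation problems. *SIAM Journal on Computing*, 10(2):270–283, 1981.

[13] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2), 1996.

[14] A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener. Provisioning a virtual private network: a network design problem for multicommodity flow. In *Proceedings of ACM STOC*, pages 389–398, 2001.

[15] L. Guo and H. Shen. On finding min-min disjoint paths. *Algorithmica*, 66(3), 2013.

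[16] G. Italiano, R. Rastogi, and B. Yener. Restoration algorithms for virtual private networks in the hose model. In *Proceedings of IEEE INFOCOM*, 2002.

[17] M. Kodialam and T. V. Lakshman. Dynamic routing of bandwidth guaranteed tunnels with restoration. In *Proceedings of IEEE INFOCOM*, pages 902–911, 2000.

[18] G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 30(3), 2001.

[19] Y. Liu, D. Tipper, and P. Siripongwutikorn. Approximating optimal spare capacity allocation by successive survivable routing. *IEEE/ACM Transactions on Networking*, 13(1), 2005.

[20] S. J. Phillips and J. R. Westbrook. Approximation algorithms for restoration capacity planning. In *Proceedings of ESA*, 1999.

[21] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proceedings of ACM STOC*, 2008.

[22] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

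[23] T. Stidsen, B. Petersen, S. Spoorendonk, M. Zachariasen, and K. B. Rasmussen. Optimal routing with failure-independent path protection. *Networks*, 55(2), 2010.

[24] J. W. Suurballe and R. E. Tarjan. A quick method for finding shortest pairs of disjoint paths. *Networks*, 14(2), 1984.

[25] D. Xu, Y. Chen, Y. Xiong, C. Qiao, and X. He. On the complexity of and algorithms for finding the shortest path with a disjoint counterpart. *IEEE/ACM Transactions on Networking*, 14(1), 2006.
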